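# The Capacity of One Set of Separating Planes in Formation Reconfiguration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collision avoidance for $N$ spacecraft becomes convex once a separating plane is fixed for every pair. This paper asks how many of the $N!$ assignments of the spacecraft to $N$ given slots one such choice of planes can admit. For coplanar slots the number is $2^{O(N)}$. In three dimensions there are slot sets, of diameter $O(N^{5/3})$ collision radii, for which it is at least $(N!)^{1/6}2^{-O(N)}$. It never exceeds $(N!)^{1/2}2^{O(N)}$, and the exact three-dimensional exponent is left undetermined. In every dimension $d\ge4$ the maximum is $(N!)^{1/2+o(1)}$. It is also shown that one choice of planes retains at most a fraction $2^{dN}/N!$ of the configurations in a convex workspace in $\mathbb R^d$, whereas $1/N!$ is attained for point spacecraft. The results bound the number of binary variables in any convex formulation that leaves the assignment free.

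## I. Introduction

Convex formation guidance replaces the condition that two spacecraft stay apart by the condition that their relative position stays in a prescribed half-space. Açıkmeşe, Scharf, Murray, and Hadaegh [1] obtain a second order cone program in this way and give a sufficient condition for the half-spaces to be consistent. They close by suggesting that the size of the remaining feasible domain be measured. The question studied here is how large this domain can be under the best choice of planes. Its principal measure is the number of ways in which the spacecraft can fill a given set of slots without any plane being changed. For slots on a line, this number is one.

Several lines of earlier work are related. Mixed-integer guidance selects half-spaces with binary variables [2], and large collision-free convex regions can be grown numerically [3]. Silvanus and Vygen [4] show that $N!\,2^{\Theta(N)}$ systems of axis-parallel separations are necessary and sufficient to represent all placements of $N$ rectangles. Their lower bound uses specially chosen placements, while here the slots are given and the normals are arbitrary.

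The closest counting result concerns reverse-free families of permutations [5], in which no two members place the same two symbols on the same two positions in opposite orders. The assignments admitted by one set of planes form such a family. Cibulka [6] proved that the largest reverse-free family has size $N^{N/2+O(N/\log N)}$, with a lower bound from finite projective planes. This is the only earlier upper bound for the present problem that I know of, and it makes no use of the dimension.

This paper makes three contributions. First, the reverse-free bound is reduced to $2^{O(N)}$ for every planar formation. Second, factorial growth is shown to occur in three dimensions, and the full exponent $1/2$ is realized by linear inequalities in four. Third, the largest volume of a feasible domain is determined within a factor $2^{dN}$. The last result implies that a spatial formation can have factorially many admitted assignments only if it is dilute relative to the collision radius.

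Section II states the problems and results, Section III contains the proofs, Section IV gives consequences and examples, and Section V concludes. Throughout, $N\ge2$, $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $W+W=\{x+y:x,y\in W\}$. Constants in $O(\cdot)$ are absolute.

## II. Separating Planes and Slot Assignments

### A. Formulation

A *configuration* is a vector $r=(r_1,\dots,r_N)\in(\mathbb R^d)^N$. A *plane system* $c$ is a family of nonzero vectors $c_{ij}=-c_{ji}\in\mathbb R^d$, $i\ne j$. Define

$$
\begin{aligned}
\mathcal C(c)&=\{r:\ c_{ij}^T(r_j-r_i)>0\ \text{ for all } i\ne j\},\\
\mathcal C_R(c)&=\{r:\ c_{ij}^T(r_j-r_i)\ge R\|c_{ij}\|\ \text{ for all } i\ne j\}.
\end{aligned}\tag{1}
$$

The second set is the constraint (16) of [1] with a common collision radius $R>0$. The following standard observation shows that no other convexification retains more.

**Lemma 1** *A nonempty convex set of configurations in which all pairwise distances are at least $R$ is contained in some $\mathcal C_R(c)$.* ◇

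**Proof:** For $i<j$, let $c_{ij}$ be the point nearest the origin in the closure of the convex set of values of $r_j-r_i$. Then $c_{ij}^T(r_j-r_i)\ge\|c_{ij}\|^2\ge R\|c_{ij}\|$. ■

A *slot set* $P$ consists of $N$ distinct points. An *assignment* is a configuration that lists them in some order. It is *admitted* by $c$ if it lies in $\mathcal C(c)$.

**Problem 1** *Let $m(P)$ be the largest number of assignments of $P$ admitted by one plane system. Determine the growth of $M_d(N)=\max_{P\subset\mathbb R^d}m(P)$.*

**Problem 2** *Given a workspace $W$, determine the largest possible volume of $\mathcal C(c)\cap W^N$.*

**Remark 1** A plane schedule in Problem 2 of [1] forces the final configuration into some $\mathcal C_R(c)$. It can therefore serve at most $m(P)$ final assignments, whatever the orbit, thrust bound, or number of time steps. Conversely, after a sufficient dilation of $P$, all admitted assignments lie in $\mathcal C_R(c)$. Straight-line maneuvers between them then keep the distance $R$ with constant planes. ◇

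### B. Results

**Theorem 1** *There is an absolute constant $\kappa>0$ with the following properties.*

(a) *If $P$ is coplanar, then $m(P)\le e^{49N}$. If no three slots are collinear, then $m(P)\ge2^{\lfloor N/3\rfloor}$.*

(b) *In three dimensions,*
$$(\kappa N^{1/6})^N\le M_3(N)\le(e^{49}N^{1/2})^N .$$
*For every $R>0$, the lower bound is achieved within one set $\mathcal C_R(c)$ by a slot set of diameter $O(RN^{5/3})$.*

(c) *For $d\ge4$,*
$$\big(\kappa\sqrt{N/\ln N}\big)^N\le M_d(N)\le(e^{49}\sqrt N)^N .$$
*For $d\ge8$, the factor $\ln N$ can be removed.* ◇

The upper bounds in (b) and (c) are, apart from the constant, those given by the proof in [6]. They are included because the argument for (a) yields them as well.

**Theorem 2** *Let $c$ be any plane system.*

(a) *If $W\subset\mathbb R^d$ is compact and convex with nonempty interior, then*
$$\frac{\operatorname{vol}(\mathcal C(c)\cap W^N)}{\operatorname{vol}(W^N)}\le\frac{2^{dN}}{N!}.$$
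*A common normal for all pairs $i<j$ gives the ratio $1/N!$.*

(b) *For every slot set, $m(P)\le|P+P|^N/N!$.*

(c) *If $P\subset\mathbb R^3$ lies in a cube of side $L$, then $\mathcal C_R(c)$ contains at most*
$$\frac1{N!}\left(\frac{48}{\pi}\Big(1+\frac LR\Big)^3\right)^N$$
*assignments of $P$. This is $2^{O(N)}$ when $L=O(RN^{1/3})$.* ◇

## III. Capacity of a Plane System

### A. Volume of the Feasible Domain

**Lemma 2** *Let $W$ be compact and convex with nonempty interior and $\mu$ Lebesgue measure, or let $W$ be finite and $\mu$ counting measure. Then the product measure of $\mathcal C(c)\cap W^N$ is at most $\mu(W+W)^N/N!$.* ◇

**Proof:** For $J\subset[N]$, let $\mathcal C_J\subset W^J$ be defined by the strict inequalities (1) among the spacecraft in $J$. Let $V_k$ be the largest measure of $\mathcal C_J$ with $|J|=k$, and put $V_0=1$.

Fix $J$ with $|J|=k$ and $r\in\mathcal C_J$. Let $F_i(r)\subset W$ be the set of positions that spacecraft $i$ can take, the others being fixed, without leaving $\mathcal C_J$. If $y\in F_i(r)$, $y'\in F_j(r)$, and $i\ne j$, then

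$$c_{ij}^T(r_j-y)>0,\qquad c_{ij}^T(y'-r_i)>0 .$$

Adding these shows that $r_i+y\ne r_j+y'$. Thus the sets $r_i+F_i(r)$ are disjoint subsets of $W+W$. Their measures are positive for almost every $r\in\mathcal C_J$, so the Cauchy–Schwarz inequality gives

$$\sum_{i\in J}\frac1{\mu(F_i(r))}\ge\frac{k^2}{\mu(W+W)} .\tag{2}$$

The set $F_i(r)$ does not depend on $r_i$. Integrating first over $r_i$ shows that the integral of $1/\mu(F_i)$ over $\mathcal C_J$ is at most $V_{k-1}$. Integration of (2) now gives $V_k\le\mu(W+W)V_{k-1}/k$, and the lemma follows by induction. ■

**Proof of Theorem 2:** For (a), note that $W+W=2W$. A common normal prescribes one of the $N!$ orders of the projections onto it, and these orders have equal volume. For (b), take $W=P$.

For (c), associate with each assignment $r\in\mathcal C_R(c)$ the product of the open balls of radius $R/2$ about $r_1,\dots,r_N$. This product lies in $\mathcal C(c)$ and has volume $(\pi R^3/6)^N$. If such an assignment exists, the slots are at least $R$ apart, so different assignments give disjoint products. Apply (a) to a cube of side $L+R$. ■

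### B. Upper Bounds on the Number of Assignments

The argument follows the pattern used to count crossing-free graphs [7]. A linear bound for conflict-free sets is amplified by sampling, and conflict-free sets are then counted by branching on an element of high degree, as in [8].

If $P$ is coplanar, project the normals onto its plane and take $d=2$. (If a projection vanishes, no assignment is admitted.) Set

$$\tau=\begin{cases}1,&d=2,\\ 2,&d>2,\end{cases}\qquad D=24N^{1-1/\tau}.$$

Small perturbations of $P$ keep admitted assignments admitted. We may therefore assume that no three slots are collinear and that their first coordinates are distinct.

Call $(i,p)\in[N]\times P$ a *placement*. Two placements $(i,p)$ and $(j,q)$ *conflict* if

$$i\ne j,\qquad p\ne q,\qquad c_{ij}^T(q-p)\le0 .$$

An admitted assignment is a conflict-free set of $N$ placements.

**Lemma 3** *A conflict-free set that involves $n_1$ spacecraft and $n_2$ slots has at most $2n_1+3n_2^\tau$ placements.* ◇

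**Proof:** Sort the slots of each spacecraft by first coordinate and group them into consecutive triples, leaving at most two unused. The resulting triangles of one spacecraft are disjoint.

Suppose that triangles of spacecraft $i\ne j$ share a point $\sum\xi_pp=\sum\eta_qq$, written as convex combinations of their vertices. Then

$$\sum_{p,q}\xi_p\eta_q\,c_{ij}^T(q-p)=0 .$$

Since $c_{ij}^T(q-p)>0$ whenever $p\ne q$, both combinations are concentrated on one common vertex. The intersection of the triangles is convex, so it consists of this vertex alone.

Thus the triangles are almost disjoint in the sense of [9]. No two share an edge, so there are at most $n_2^2$ of them. If $d=2$, their edges form a simple plane graph, which has at most $3n_2$ edges, so there are at most $n_2$ triangles. ■

**Lemma 4** *If $U$ is a set of $wDN$ placements with $w\ge1$, then some member of $U$ conflicts with at least $Dw^2/8$ others.* ◇

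**Proof:** Let $X$ be the number of conflicting pairs in $U$. Independently keep each slot with probability $\alpha=8/(wD)$ and each spacecraft with probability $\beta=1/w$. A placement survives with probability $\alpha\beta$, and a conflicting pair with probability $\alpha^2\beta^2$.

Since $|U|\le N^2$, we have $\alpha N=8N^2/|U|\ge8$. The number $n_2$ of kept slots therefore satisfies

$$\mathbb E\,n_2^\tau\le2(\alpha N)^\tau=\frac{2N}{(3w)^\tau}\le\frac{2\beta N}3 .$$

Delete one placement from each surviving conflicting pair, apply Lemma 3, and take expectations:

$$\alpha\beta|U|-\alpha^2\beta^2X\le4\beta N=\tfrac12\alpha\beta|U| .$$

Hence the average degree $2X/|U|$ is at least $1/(\alpha\beta)=Dw^2/8$. ■

**Proof of the upper bounds in Theorem 1:** Put $\zeta=16/D<1$. For a set $U$ of placements, let $Z(U)=\sum\zeta^{|I|}$, the sum being over all conflict-free $I\subset U$. Define

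$$\lambda_u=\zeta\min\{1,(DN/u)^{3/2}\},\qquad G(u)=\prod_{v=1}^u(1+\lambda_v).$$

We prove $Z(U)\le G(|U|)$ by induction, the empty set being trivial. Let $u=|U|$, and choose a member of $U$ with the largest number $\Delta$ of conflicts in $U$. Split the sum according to whether $I$ contains this member. Since $\lambda_v$ is nonincreasing,

$$Z(U)\le G(u-1)+\zeta G(u-1-\Delta)\le G(u-1)\big[1+\zeta(1+\lambda_u)^{-\Delta}\big].\tag{3}$$

If $u\le DN$, the bracket is at most $1+\zeta=1+\lambda_u$. If $u=wDN$ with $w>1$, Lemma 4 gives $\lambda_u\Delta\ge2\sqrt w$. Using $1+\lambda\ge2^\lambda$ on $[0,1]$, we obtain

$$(1+\lambda_u)^\Delta\ge4^{\sqrt w}\ge w^{3/2}=\zeta/\lambda_u .$$

The bracket in (3) is again at most $1+\lambda_u$, which completes the induction.

Comparison with an integral gives $\sum_{u\ge1}\lambda_u\le3\zeta DN=48N$. Each admitted assignment contributes $\zeta^N$ to $Z([N]\times P)$. Therefore

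$$m(P)\le\zeta^{-N}e^{48N}\le\big(e^{49}N^{1-1/\tau}\big)^N .\qquad■$$

**Proof of the lower bound in Theorem 1(a):** Sort the slots along a direction in which their projections are distinct. Divide them into consecutive triples and at most two single slots. Give each group its own spacecraft, and use the sorting direction as the normal between different groups.

Within a triple, consider the assignments $(p_1,p_2,p_3)$ and $(p_2,p_3,p_1)$. For each pair of spacecraft, the two relative positions are different sides of a triangle. They are linearly independent, so some normal has positive inner product with both. The two choices can be made independently in all triples. ■

### C. A Three-Dimensional Formation with Factorially Many Assignments

The remaining lower bounds come from overlapping lists of candidate slots. Let $S\subset\mathbb R^d$ be finite. For each $\ell$ in a finite set $\mathcal L$, let $S_\ell\subset S$ be a list of $s$ points, and let nonzero vectors $c_{\ell\ell'}=-c_{\ell'\ell}$ be given for $\ell\ne\ell'$. A *flag* is a pair $(\ell,p)$ with $p\in S_\ell$. Flags $(\ell,p)$ and $(\ell',p')$ are *compatible* if $\ell\ne\ell'$ and $c_{\ell\ell'}^T(p'-p)>0$.

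**Lemma 5** *Suppose that each flag is incompatible with at most a fraction $1/N$ of all flags, itself included. Then there are distinct $\ell_1,\dots,\ell_N$ and a slot set $P\subset S$ such that the system $c_{ij}=c_{\ell_i\ell_j}$ admits at least*

$$\left(\frac{sN}{e^2|S|}\right)^N$$

*assignments of $P$, all with $r_i\in S_{\ell_i}$.* ◇

**Proof:** Choosing flags one at a time gives at least

$$\prod_{k=0}^{N-1}s|\mathcal L|\Big(1-\frac kN\Big)=(s|\mathcal L|)^N\frac{N!}{N^N}$$

sequences of $N$ pairwise compatible flags. The points in such a sequence are distinct. There are at most $|\mathcal L|^N$ possible sequences of lists and at most $|S|^N/N!$ possible sets of points. Take the most frequent combination and use $N!\ge(N/e)^N$. ■

In the next construction the lists lie on grid lines with directions $(1,a,a^2)$, an integer version of the incidence structure of Wenger [10]. One quadratic map bends all these lines so that any two that crossed now touch a common plane from opposite sides. Evans et al. [11] also study convex polygons in space that meet only at vertices. Their representation of arbitrary graphs has two polygons at each contact, whereas here a growing number is needed.

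**Procedure 1** Given an integer $K\ge2$ and $0<\varepsilon\le1/(24K^3)$:

1. Let $\Gamma=[K]\times[2K^2]\times[2K^3]$ and $\mathcal L=[K]\times[K^2]\times[K^3]$.
2. For $\ell=(a,b,h)\in\mathcal L$, define the line
$$\gamma_\ell(t)=(t,\ b+at,\ h+a^2t),\qquad t\in\mathbb R .$$
3. Define the injective map
$$\Phi(x,y,z)=(x,\ y+\varepsilon x^2,\ z+2\varepsilon xy).$$
4. Set $S=\Phi(\Gamma)$ and $S_\ell=\{\Phi(\gamma_\ell(t)):t\in[K]\}\subset S$. □

**Lemma 6** *For distinct $\ell,\ell'\in\mathcal L$, there is a nonzero vector $c$ with $\|c\|=O(K^2)$ such that*

$$c^T(p'-p)\ge\frac{\varepsilon}{2K^2}\qquad\text{for all } p\in S_\ell,\ p'\in S_{\ell'},\ p\ne p'.\tag{4}$$ ◇

**Proof:** Write $\ell=(a,b,h)$ and $\ell'=(a',b',h')$.

• *The lines do not meet.* Take

$$\nu=\begin{cases}(aa',\,-a-a',\,1),&a\ne a',\\ (-a,\,1,\,0),&a=a',\ b\ne b',\\ (-a^2,\,0,\,1),&a=a',\ b=b'.\end{cases}$$

The function $\nu^T(\cdot)$ takes a constant integer value on each line, and the two values differ. In the first case this is because coplanar nonparallel lines would meet. In the other cases the difference is $b'-b$ or $h'-h$. For $v\in\Gamma$,

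$$|\nu^T(\Phi(v)-v)|\le\varepsilon(2K^3+4K^3)\le\tfrac14 .$$

Thus one of $c=\pm\nu$ gives $c^T(p'-p)\ge1/2$.

• *The lines meet at $v_0=(x_0,y_0,z_0)$.* Then $a\ne a'$, and by symmetry we may assume $a<a'$. We have $x_0=(b-b')/(a'-a)$, so $|x_0|\le K^2$ and $|y_0|\le2K^3$. Put

$$g=-(a+a'+2\varepsilon x_0),\qquad c=(aa'-2\varepsilon x_0g-2\varepsilon y_0,\ g,\ 1).$$

Then $\|c\|=O(K^2)$. With $\sigma=t-x_0$,

$$\Phi(\gamma_\ell(t))-\Phi(v_0)=\sigma\,(1,\ a+2\varepsilon x_0,\ a^2+2\varepsilon ax_0+2\varepsilon y_0)+\varepsilon\sigma^2(0,\ 1,\ 2a).$$

The inner product of $c$ with the coefficient of $\sigma$ is $a(a'+g+a+2\varepsilon x_0)=0$. The same calculation holds for $\ell'$, since $c$ is symmetric in $a$ and $a'$. Hence

$$
\begin{aligned}
c^T\big(\Phi(\gamma_\ell(t))-\Phi(v_0)\big)&=-\varepsilon(a'-a+2\varepsilon x_0)(t-x_0)^2,\\
c^T\big(\Phi(\gamma_{\ell'}(t'))-\Phi(v_0)\big)&=\ \ \varepsilon(a'-a-2\varepsilon x_0)(t'-x_0)^2 .
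\end{aligned}
$$

Since $|2\varepsilon x_0|\le1/2$, subtraction gives

$$c^T(p'-p)\ge\tfrac\varepsilon2\big[(t-x_0)^2+(t'-x_0)^2\big].$$

For integers $t,t'$, both $t-x_0$ and $t'-x_0$ are integer multiples of $1/(a'-a)$. If $p\ne p'$, they are not both zero, and (4) follows. ■

**Proof of the lower bound in Theorem 1(b):** Take $K=\lceil(2N)^{1/6}\rceil$, with normals from Lemma 6. Two flags are incompatible only if they share a list or a point. Each list has $K$ points, and each point is in at most $K$ lists, one for each value of $a$. The incompatible fraction is therefore at most $2K/K^7\le1/N$.

Lemma 5, with $s=K$ and $|S|=4K^6$, gives a slot set with at least

$$\left(\frac N{4e^2K^5}\right)^N\ge(\kappa N^{1/6})^N$$

admitted assignments. For $\varepsilon=1/(24K^3)$, inequality (4) places them in $\mathcal C_{R_0}(c)$ with $1/R_0=O(K^7)$. The diameter of $S$ is $O(K^3)$. Dilation by $R/R_0$ gives diameter $O(RK^{10})=O(RN^{5/3})$. ■

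### D. Higher Dimensions

**Proof of the lower bounds in Theorem 1(c):** Since $M_d(N)$ is nondecreasing in $d$, it suffices to treat $d=4$ and $d=8$. Let $k=1$ or $k=2$, respectively, and consider the grid of points $p=(x,y)\in[K]^k\times[3K]$. Let $\Psi(p)$ be the vector of all monomials of degree one or two in the coordinates of $p$, except $y^2$. It has $d$ components. Let $S$ be the image of the grid under $\Psi$.

For $\ell=(a,b)$ with $a\in\{0,1/K,\dots,(K-1)/K\}^k$ and $b\in[K]$, define

$$\rho_\ell(p)=y-a^Tx-b,\qquad S_\ell=\{\Psi(p):-1<\rho_\ell(p)\le0\},$$

where $p$ ranges over the grid. Each $x$ contributes exactly one point to $S_\ell$. Thus $s=K^k$, $|\mathcal L|=K^{k+1}$, and $|S|=3K^{k+1}$.

For $\ell\ne\ell'$, the polynomial $\rho_\ell^2-\rho_{\ell'}^2$ is a nonconstant affine function of $\Psi$. Let $c_{\ell\ell'}$ be its gradient. Then

$$c_{\ell\ell'}^T(\Psi(p')-\Psi(p))=\rho_\ell(p')^2+\rho_{\ell'}(p)^2-\rho_\ell(p)^2-\rho_{\ell'}(p')^2 .$$

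Incompatible flags, including those with $\ell=\ell'$, consequently satisfy $\rho_\ell(p')^2+\rho_{\ell'}(p)^2<2$. The difference $\rho_\ell-\rho_{\ell'}$ then has absolute value less than $1+\sqrt2$ at both points, so

$$|(a'-a)^Tx+b'-b|<\tfrac52,\qquad|(a'-a)^Tx'+b'-b|<\tfrac52 .\tag{5}$$

Fix the first flag. For each $a'$, the first inequality in (5) allows at most five values of $b'$. Suppose that $\|a'-a\|_\infty=j/K>0$. Given $b'$ and all but one suitable coordinate of $x'$, the second inequality leaves at most $5K/j+1\le6K/j$ values for that coordinate. It therefore allows at most a fraction $6/j$ of the points $x'$.

The number of $a'$ with a given $j$ is at most $2$ if $k=1$, and at most $8j$ if $k=2$. Including $a'=a$, the incompatible fraction is at most

$$\frac{5\,[1+12(1+\ln K)]}{K^2}\quad(k=1),\qquad\qquad\frac{5(1+48K)}{K^3}\quad(k=2).$$

It is at most $1/N$ for some $K=O(\sqrt{N\ln N})$ in the first case and some $K=O(\sqrt N)$ in the second. Lemma 5 gives $(N/(3e^2K))^N$ admitted assignments, as required. ■

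## IV. Consequences and Examples

### A. Plane Libraries and Binary Variables

Let $\chi(P)$ be the least number of plane systems that together admit every assignment of $P$. A *mixed-binary convex formulation* for $P$ is a convex constraint on the configuration, on auxiliary real variables, and on binary variables. It must allow every assignment and exclude every configuration in which two spacecraft coincide. Its size is unrestricted. Let $B(P)$ be the least number of binary variables in such a formulation.

**Corollary 1** *For every slot set,*

$$\frac{N!}{m(P)}\le\chi(P)\le1+\frac{N!}{m(P)}\ln N!,\qquad B(P)=\lceil\log_2\chi(P)\rceil .$$

*Consequently, every planar formation has $B(P)=N\log_2N+O(N)$. Every formation has $B(P)\ge\frac12N\log_2N-O(N)$, and for each $N$ some three-dimensional formation has $B(P)\le\frac56N\log_2N+O(N)$.* ◇

**Proof:** The lower bound on $\chi$ is immediate. For the upper bound, take $n$ independent random relabelings of an optimal plane system. The expected number of assignments missed is $N!(1-m(P)/N!)^n$, which is less than one when $n\ge(N!/m(P))\ln N!$.

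Fixing the binary variables in a formulation gives a convex set of configurations without coincidences. The convex hull of the assignments in this set is compact, so by Lemma 1 one plane system admits them all. Hence $2^{B(P)}\ge\chi(P)$.

Conversely, give the $\chi(P)$ systems distinct binary codes, and take the convex hull of all pairs (assignment, code of a system admitting it). Each code is an extreme point of the unit cube, so its slice lies in the corresponding $\mathcal C(c)$. The other binary slices are empty. The remaining statements follow from Theorem 1. ■

**Remark 2** A standard source of lower bounds for integer variables is a family of feasible points whose pairwise midpoints are infeasible [12]. If no two chords of $P$ are parallel, the midpoint of two assignments has a coincidence only when they contain a reverse. Such a family has at most $N^{N/2+o(N)}$ members [6, Corollary 1.2]. For these planar formations, Corollary 1 asymptotically doubles the best bound that a midpoint family of assignments can give. ◇

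### B. Example 1: Three Spacecraft

The collinear formation simulated in [1] has $m(P)=1$, because any two assignments order some pair oppositely. Every triangular formation has $m(P)=2$. Indeed, an even and an odd assignment differ by a transposition and cannot both be admitted. Three assignments of the same parity cannot all be admitted either, since the three values of $r_2-r_1$ sum to zero. Theorem 1(a) supplies two.

### C. Example 2: A Slightly Bent Lattice

In Procedure 1, compatibility of flags does not depend on $\varepsilon$. Lemma 5 therefore selects one set $P_0\subset\Gamma$ that works for all allowed $\varepsilon$. Since $|P_0+P_0|\le32K^6=O(N)$, Theorem 2(b) and the construction give

$$m(P_0)=2^{O(N)},\qquad m(\Phi(P_0))\ge(\kappa N^{1/6})^N\quad\text{for all }0<\varepsilon\le\frac1{24K^3}.$$

An arbitrarily small deformation thus changes the capacity from at most exponential to factorial. The guaranteed separation tends to zero with $\varepsilon$.

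## V. Conclusions

One set of separating planes admits at most exponentially many assignments of a planar formation, but factorially many assignments of suitable spatial formations. Thus $\log M_2(N)=\Theta(N)$ and $\log M_3(N)=\Theta(N\log N)$. From dimension four onward, the reverse-free exponent $1/2$ is attained. In volume, no choice of planes improves on a single common normal by more than a factor $2^d$ per spacecraft.

The three-dimensional exponent has only been confined to $[1/6,1/2]$. The constants were not optimized, and the factorial examples are asymptotic existence results for specially designed slots. Two further problems are to find the least diameter that permits factorial growth at a given collision radius, and to determine the capacity of the particular planes generated by the heuristic of [1].
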